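\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mydef}{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\step}[1]{\medskip\noindent\textbf{(#1)}}

\begin{document}

\title{The Worst-Case Cost of Non-Identical Trials\\ for M-Convex Multinomial Events\\ at Small Error Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose the frequencies from $n$ i.i.d.\ categorical trials miss an M-convex set with probability $\alpha$. Such sets include those given by interval constraints on the frequencies or on their partial sums. We show that if $\alpha$ is below an absolute constant, which we do not evaluate, then any $n$ independent trials with the same average distribution miss the set with probability at most $n\{1-(1-\alpha)^{1/n}\}$. This bound is attained for every $n$. For $\alpha\le 0.05$ we prove the explicit but weaker bound $\alpha+\frac52\alpha^{3/2}$.
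\end{abstract}

\section{Introduction}

Many tests and confidence procedures accept when the frequencies of a sample, or their partial sums, lie in prescribed intervals. The Kolmogorov--Smirnov and Simes tests are examples. \citet{LLM}, motivated in part by coverage guarantees for a mean, proved that these acceptance regions are M-convex. They deduced from \citet{BH} that their multinomial probabilities are completely log-concave. Here we use that structure to determine how much coverage can be lost when the trials are independent but not identically distributed.

Let $\alpha$ be the probability of missing an M-convex set under i.i.d.\ sampling, and let $\beta$ be the probability under $n$ independent trials with the same average distribution. Our main result is that there is an absolute constant $\alpha_0>0$ such that
\begin{equation}\label{eq:main}
\alpha\le\alpha_0\quad\Longrightarrow\quad \beta\le n\{1-(1-\alpha)^{1/n}\}\le-\log(1-\alpha).
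\end{equation}
No condition is placed on $n$, on the number of categories, or on the position of the mean relative to the set. The first bound is attained by a problem with two categories. At small levels, then, the worst effect of heterogeneity is exactly the gap between the \v{S}id\'ak and Bonferroni corrections. Our proof gives a very small $\alpha_0$, and we do not claim (\ref{eq:main}) at conventional levels. For $\alpha\le0.05$ we prove instead that $\beta\le\alpha+\frac52\alpha^{3/2}$, which gives $0.078$ at $\alpha=0.05$ and $0.0125$ at $\alpha=0.01$.

The earlier comparisons known to us concern particular sets. For two categories, \citet{Hoeffding} proved that $\beta\le\alpha$ for an interval containing the mean. For the Kolmogorov--Smirnov statistic, the inequality of \citet{Bretagnolle} multiplies the i.i.d.\ exponential tail bound by $e$; see \citet[Chapter 25]{SW}, and \citet{Perier} for a recent version. For the Simes test, \citet{BS} proved the bound $\alpha+2\alpha^2$ at all levels and gave examples reaching $\alpha+\alpha^2/4$. As the level tends to zero, (\ref{eq:main}) replaces the factor $e$ by one tending to $1$ and leads to the correct Simes coefficient, which is $1/2$. Our starting point is the extension of the van der Waerden permanent inequality due to \citet{Gurvits}.

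\section{Preliminaries and notation}

Write $\Omega_{m,n}$ for the set of non-negative integer $m$-vectors with sum $n$, $\Delta_m$ for the set of probability $m$-vectors, and $e_1,e_2,\ldots$ for the unit vectors. A non-empty set $C\subseteq\Omega_{m,n}$ is \emph{M-convex} if, whenever $x,x'\in C$ and $x_i>x'_i$, some $j$ has $x_j<x'_j$ and $x-e_i+e_j\in C$. A homogeneous polynomial of degree $n\ge2$ with non-negative coefficients is \emph{Lorentzian} if its support is M-convex and each partial derivative of order $n-2$ has a Hessian with at most one positive eigenvalue \citep[Theorem 2.25]{BH}.

We allow randomized acceptance. A function $\chi:\Omega_{m,n}\to[0,1]$ is called a \emph{Lorentzian acceptance function} if
\[
L(p\mid\chi)=\sum_{x\in\Omega_{m,n}}\chi(x)\binom{n}{x}p^x
\]
is a Lorentzian polynomial in $p$. Let $Y$ be the frequency vector of $n$ independent trials with distributions $p^{(1)},\ldots,p^{(n)}\in\Delta_m$. Let $\bar p$ be the average of these distributions and let $X\sim\operatorname{Mult}_m(n,\bar p)$. The error probabilities to be compared are
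\[
\alpha=1-E\chi(X),\qquad \beta=1-E\chi(Y).
\]
For $0\le\alpha<1$ put
\[
B_n(\alpha)=n\{1-(1-\alpha)^{1/n}\}=\int_0^\alpha(1-s)^{1/n-1}\,ds .
\]
The integral shows that $B_n(\alpha)$ increases with $n$, that $B_n'\ge1$, and that
\begin{equation}\label{eq:B}
\alpha+\frac{n-1}{2n}\alpha^2\le B_n(\alpha)\le-\log(1-\alpha).
\end{equation}

Three examples, with $\chi$ the indicator of a set $C$, show what can be expected. First, let $m=2$ and $C=\{x:x_1=0\}$. Let one trial fall in category 1 with probability $b$, and let the other trials never do so. Then $\beta=b$ and $\alpha=1-(1-b/n)^n$, so $\beta=B_n(\alpha)$. Every $\alpha\le1-1/e$ arises in this way for every $n$.

Second, some restriction on $\alpha$ is needed. Let $m=2$, $n=2k$ and $C=\{x:x_1\le k-1\}$, with $k$ trials certain to fall in each category. Then $\beta=1$, while $\alpha\to1/2$ and $B_n(\alpha)\to\log2$ as $k\to\infty$.

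Third, ordinary convexity is not enough. Divide $m$ categories into $n$ equal groups and let trial $r$ be uniform on group $r$. Let $C$ consist of the zero-one vectors in $\Omega_{m,n}$ that miss some group. The convex hull of $C$ contains no further lattice points. Yet $\beta=1$, while $\alpha\le\binom n2/m+n!/n^n$ can be arbitrarily small.

We rely on the following earlier results (a)--(c).

\medskip
(a) A \emph{rectangle} is a subset of $\Omega_{m,n}$ defined by interval constraints on the $x_j$. A \emph{partial sum rectangle} is defined by interval constraints on the sums $x_1+\cdots+x_k$. \emph{Non-empty sets of either kind are M-convex} \citep[Theorems 3.1 and 3.2]{LLM}. \emph{The indicator of any M-convex set is a Lorentzian acceptance function} \citep[Theorem 3.10]{BH}.

\medskip
(b) \emph{Products of Lorentzian polynomials are Lorentzian, and so are their non-zero derivatives in non-negative directions} \citep[Corollaries 2.32 and 2.11]{BH}. Let $\Gamma$ be the symmetric $n$-linear form with $\Gamma(p,\ldots,p)=L(p\mid\chi)$. Its value at $n$ probability vectors is the acceptance probability for independent trials with those distributions. If $\chi$ is Lorentzian and $w_3,\ldots,w_n$ are non-negative, it follows that the bilinear form $\Gamma(\cdot,\cdot,w_3,\ldots,w_n)$ has at most one positive eigenvalue.

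\medskip
(c) \emph{A Lorentzian polynomial $f$ of degree $n$ in $n$ variables satisfies}
\[
\frac{\partial^nf}{\partial w_1\cdots\partial w_n}\ge\frac{n!}{n^n}\,\inf_{w>0}\frac{f(w)}{w_1\cdots w_n}
\]
\citep[Theorem 3.5]{Gurvits}. Gurvits states this for strongly log-concave homogeneous polynomials, which are the same class \citep[Theorem 2.30]{BH}. The infimum is called the capacity. For stable polynomials, \citet{GL} bound it below in terms of the gradient at one point.

\medskip
We shall also use a standard fact from linear algebra. If a symmetric bilinear form $H$ has at most one positive eigenvalue and $H(w,w)>0$, then
\begin{equation}\label{eq:D}
D(a,b)=\frac{H(w,a)H(w,b)}{H(w,w)}-H(a,b)
\end{equation}
is positive semidefinite. We call $D$ the \emph{deficit of $H$ at $w$}. In the arguments of a multilinear form, $w^j$ denotes $j$ copies of $w$. A \emph{contrast} is a vector whose components sum to zero, and $|\cdot|$ is the Euclidean norm. All constants implied by $O(\cdot)$ are absolute.

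Theorem~\ref{thm:explicit} below combines (c) with a gradient bound on the capacity. Theorem~\ref{thm:sharp} requires more. We show that a smallest counterexample would have almost no curvature, and that this would force nearly all of its error to come from a single trial. That case can then be settled exactly.

\section{Proofs of the comparison inequalities}

It is convenient to have one coordinate for each trial.

\begin{mydef}
A symmetric $n$-linear form $G$ on $\mathbb R^n$ is admissible of order $n$ if
\begin{enumerate}[label=(\roman*)]
\item $0<G(e_{r_1},\ldots,e_{r_n})\le1$ for all $r_1,\ldots,r_n$, and
\item when $n\ge2$, the form $G(\cdot,\cdot,w_3,\ldots,w_n)$ has at most one positive eigenvalue for all non-negative $w_3,\ldots,w_n$.
\end{enumerate}
With $u=(1/n,\ldots,1/n)$, we put $\alpha(G)=1-G(u^n)$ and $\beta(G)=1-G(e_1,\ldots,e_n)$.
\end{mydef}

It suffices to prove both theorems for admissible forms. Indeed, let $\chi$ be Lorentzian with $\alpha<1$, and let $0<\lambda<1$. Compose each argument of $\Gamma$ with the linear map $e_r\mapsto(1-\lambda)p^{(r)}+\lambda\bar p$. The resulting form $G$ satisfies (ii) by (b), and its values on unit vectors lie between $\lambda^n(1-\alpha)$ and $1$. Moreover $\alpha(G)=\alpha$, and $\beta(G)\to\beta$ as $\lambda\to0$. We therefore write $\alpha$ and $\beta$ for $\alpha(G)$ and $\beta(G)$. If $n=1$ or $\alpha=0$, then $\beta=\alpha$.

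For $n\ge2$, let $G^{(r)}$ be the restriction of $G(e_r,\cdot,\ldots,\cdot)$ to vectors with zero $r$th component. It is admissible of order $n-1$, and $\beta(G^{(r)})=\beta$.

Let $\xi_1,\ldots,\xi_n$ be independent and uniform on $\{1,\ldots,n\}$, and let $K_r$ count those equal to $r$. Define
\[
V=G(e_{\xi_1},\ldots,e_{\xi_n}),\qquad W=1-V,\qquad \mu_r=E[W(K_r-1)].
\]
Then $EW=\alpha$, and $\mu=\mu(G)$ is a contrast. For any contrast $\theta$, the sum $T_\theta=\sum_i\theta_{\xi_i}$ satisfies
\[
ET_\theta=0,\qquad ET_\theta^2=|\theta|^2,\qquad ET_\theta^4=\sum_r\theta_r^4+3\,\frac{n-1}{n}|\theta|^4\le4|\theta|^4,
\]
and
\begin{equation}\label{eq:mu}
\langle\mu,\theta\rangle=E[WT_\theta]=-G(\theta,u^{n-1}).
\end{equation}

\begin{theorem}\label{thm:explicit}
For any Lorentzian acceptance function and any independent trials with $\alpha\le1/20$, we have $\beta\le\alpha+\frac52\alpha^{3/2}$. Moreover, any admissible form with $\alpha\le1/20$ satisfies
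\begin{align}
\beta&\le\alpha+\tfrac54|\mu|^2,\label{eq:crude}\\
\beta&\le\alpha+\tfrac12\{1+O(\sqrt\alpha)\}|\mu|^2.\label{eq:fine}
\end{align}
\end{theorem}

\begin{proof}
We may assume $n\ge2$ and $\alpha>0$. The polynomial $G(w^n)$ has full support and is Lorentzian by (ii). Applying (c) with $w_r=e^{\theta_r}$ gives
\[
1-\beta\ge\inf_\theta E[Ve^{T_\theta}],
\]
where the infimum is over contrasts. Fix a unit contrast $\theta$ and write $T=T_\theta$. It suffices to bound the convex function $\psi(s)=E[Ve^{sT}]$ from below on $s\ge0$. We have $\psi(0)=1-\alpha$ and $\psi'(0)=-a$, where $a=\langle\mu,\theta\rangle\le|\mu|$. If $a\le0$ then $\psi\ge1-\alpha$, so suppose $a>0$.

Define $z\ge0$ by $E[WT^2]=2z\sqrt\alpha$. The Cauchy--Schwarz inequality gives $a^2\le2z\alpha^{3/2}$ and $E[WT^4]\ge4z^2$. Hence $z\le1$ and $E[VT^4]\le4(1-z^2)$. Put
\[
v=E[VT^2]=1-2z\sqrt\alpha\ge0.55,\qquad \gamma=|E[VT^3]|.
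\]
Then $\gamma^2\le4v(1-z^2)$. Since $z(1-z^2)\le0.385$,
\[
4a^2\gamma^2\le32v\alpha^{3/2}z(1-z^2)\le0.14\,v\le v^4 .
\]
The inequality $te^t\ge t+t^2+t^3/2$ holds for all real $t$, so for $s\ge0$,
\begin{equation}\label{eq:psi}
\psi'(s)\ge-a+vs-\frac{\gamma s^2}{2}\ge-a\Bigl(1-\frac{vs}{2a}\Bigr)^2 .
\end{equation}
Thus $\psi'(2a/v)\ge0$, and $\psi$ attains its minimum in $[0,2a/v]$. Integrating (\ref{eq:psi}) gives $\psi\ge1-\alpha-2a^2/(3v)$, which proves (\ref{eq:crude}).

On the same interval, (\ref{eq:psi}) gives $\psi'(s)\ge-a+v's$ with $v'=v-a\gamma/v\ge v/2$. Hence $\psi\ge1-\alpha-a^2/(2v')$. As $v'=1-O(\sqrt\alpha)$, this proves (\ref{eq:fine}). Finally, if $\mu\ne0$, the choice $\theta=\mu/|\mu|$ shows that $|\mu|^2\le2\alpha^{3/2}$. The first assertion now follows from (\ref{eq:crude}).
\end{proof}

\begin{theorem}\label{thm:sharp}
There is an absolute constant $\alpha_0>0$ with the following property. For any $m$ and $n$, any Lorentzian acceptance function on $\Omega_{m,n}$, and any independent trials with $\alpha\le\alpha_0$,
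\[
\beta\le n\{1-(1-\alpha)^{1/n}\}.
\]
In particular, this holds for the indicator of any M-convex set. For every $n$ and every $\alpha\le\alpha_0$, equality is attained by a rectangle with $m=2$ and suitable trials.
\end{theorem}

Equality was exhibited in Section 2. For the inequality we need two lemmas. The first bounds first and second derivatives in terms of the error probability. The second limits the growth of the deficit as trials are revealed.

\begin{lemma}\label{lem:moments}
Let $G$ be admissible of order $n$, let $w$ be the uniform probability vector on a set $J\subseteq\{1,\ldots,n\}$, and let $\theta$ be a contrast supported on $J$ with $|\theta|\le1$. For $2\le d\le n$, let
\[
H=G(\cdot,\cdot,e_{r_1},\ldots,e_{r_{n-d}},w^{d-2}),
\]
with deficit $D$ at $w$. Put $\phi=H(w,w)$, $y=1-\phi$ and $\rho=|J|/d$. Then
\[
H(w,\theta)^2\le\rho\phi y,\qquad D(\theta,\theta)\le3\rho\sqrt y .
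\]
If $1/2\le\rho\le1$, then also $|H(w,\theta)|\le y\log(15/y)$, read as $0$ when $y=0$.
\end{lemma}

\begin{proof}
Let $\eta_1,\ldots,\eta_d$ be independent and uniform on $J$, and put
\[
V'=G(e_{r_1},\ldots,e_{r_{n-d}},e_{\eta_1},\ldots,e_{\eta_d}).
\]
This variable lies in $[0,1]$ and has mean $\phi$, so its variance is at most $\phi y$. The sums $T=\sum_i\theta_{\eta_i}$ and $U=\sum_{i<k}\theta_{\eta_i}\theta_{\eta_k}$ have mean zero, and
\[
E[V'T]=\frac{H(w,\theta)}{\rho},\quad ET^2\le\frac1\rho,\quad
E[V'U]=\binom d2\frac{H(\theta,\theta)}{|J|^2},\quad EU^2\le\binom d2\frac1{|J|^2}.
\]
Cauchy--Schwarz gives the first bound and, since $\binom d2\ge d^2/4$, also $|H(\theta,\theta)|\le2\rho\sqrt y$. The bound on $D$ follows from (\ref{eq:D}).

Now let $1/2\le\rho\le1$ and $y>0$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we have $Ee^{|T|}\le2e^{1/\rho}<15$. Jensen's inequality under the probability density $(1-V')/y$ gives $E[(1-V')|T|]\le y\log(15/y)$. This proves the last bound, because $H(w,\theta)=-\rho E[(1-V')T]$.
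\end{proof}

The next calculation is the one underlying the trickle-down theorem of \citet{Oppenheim} and the Bochner method of \citet{SvH}. Here we use it to obtain an upper bound.

\begin{lemma}\label{lem:growth}
Let $G$ be admissible of order $n$. For $2\le d\le n$, let $D_{[d]}$ be the deficit at $u$ of the random form $G(\cdot,\cdot,e_{\xi_1},\ldots,e_{\xi_{n-d}},u^{d-2})$. Then for every $\theta$,
\[
E\,D_{[d]}(\theta,\theta)\le\frac nd\,D_{[n]}(\theta,\theta).
\]
\end{lemma}

\begin{proof}
Let $d\ge3$, condition on $\xi_1,\ldots,\xi_{n-d}$, and call the form $H$. Define an inner product and a linear map by
\[
(a,b)_*=n\sum_rH(e_r,u)a_rb_r,\qquad (Aa)_r=\frac{H(e_r,a)}{nH(e_r,u)} .
\]
Then $(a,Ab)_*=H(a,b)$ and $Au=u$. So $A$ is self-adjoint, and by (ii) its eigenvalues on the orthogonal complement of $u$ are non-positive. They are at least $-1/(d-1)$, because, conditionally,
\[
0\le E\Bigl[V\Bigl(\sum_{i>n-d}a_{\xi_i}\Bigr)^2\Bigr]=\frac d{n^2}\{(a,a)_*+(d-1)(a,Aa)_*\}.
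\]
Let $\theta^\perp$ be the projection of $\theta$ onto that complement. Then $D_{[d]}(\theta,\theta)=-(\theta^\perp,A\theta^\perp)_*$. Averaging $D_{[d-1]}(\theta,\theta)$ over $\xi_{n-d+1}$ gives
\[
\frac1n\sum_r\frac{H(e_r,\theta)^2}{H(e_r,u)}-H(\theta,\theta)
=(\theta^\perp,(A^2-A)\theta^\perp)_*\le\frac d{d-1}D_{[d]}(\theta,\theta).
\]
Take expectations and iterate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\alpha_0$ be a sufficiently small absolute constant. Suppose some admissible form $G$ has $\alpha\le\alpha_0$ and $\beta>B_n(\alpha)$, and choose one of least order $n$. Then $n\ge2$ and $\alpha>0$.

We first describe the dependence on a single coordinate $r$, which we usually omit from the notation. Let $u_r$ be the uniform probability vector on the other $n-1$ coordinates, and put
\[
K=K_r,\qquad \pi_j=P[K=j],\qquad \phi_j=G(e_r^j,u_r^{n-j})=E[V\mid K=j],\qquad y_j=1-\phi_j .
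\]
The variable $K$ is binomial with parameters $n$ and $1/n$. Thus $\pi_0,\pi_1\ge1/4$, $\pi_2\ge1/6$ and $\pi_j\le1/j!$. Since $\sum_j\pi_jy_j=\alpha$, we have $y_0,y_1\le4\alpha$.

For $0\le j\le n-2$, let $H_j=G(\cdot,\cdot,e_r^j,u_r^{n-2-j})$, with deficit $D_j$ at $u_r$. Then $D_j(e_r,e_r)=\phi_{j+1}^2/\phi_j-\phi_{j+2}\ge0$, so the ratios $q_j=\phi_{j+1}/\phi_j$ are non-increasing. Write $q=q_0=1+\varepsilon$, where $\varepsilon=(y_0-y_1)/\phi_0=O(\alpha)$. Define the gaps
\[
g_j=\phi_0q^j-\phi_j,\qquad \bar g=Eg_K=\phi_0(1+\varepsilon/n)^n-(1-\alpha).
\]
They satisfy $g_0=g_1=0$ and $0\le g_j\le2^j$, as well as
\begin{equation}\label{eq:gaps}
0\le(q-q_j)\phi_j\le g_{j+1},\qquad D_j(e_r,e_r)\le q\phi_{j+1}-\phi_{j+2}\le g_{j+2}.
\end{equation}
We derive seven consequences (C1)--(C7). The last two contradict the choice of $G$.

\step{C1} \emph{For every $r$, $y_1>\alpha$.}

\smallskip
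Note that $y_1=\alpha(G^{(r)})$. If $y_1\le\alpha$, minimality would give $\beta\le B_{n-1}(y_1)\le B_n(\alpha)$.

\step{C2} \emph{For every $r$,}
\[
\bar g\le\varepsilon^2,\qquad E[K^2g_K]=O(|\varepsilon|^{3/2}),\qquad |\varepsilon|\le3|\mu_r|,\qquad
y_0=\alpha-\frac n{n-1}\mu_r+O(\alpha^{3/2}).
\]

We have
\[
\bar g+(y_1-\alpha)=\phi_0\{(1+\varepsilon/n)^n-1-\varepsilon\}\le\varepsilon^2 .
\]
By (C1), both terms on the left are non-negative. Hence $\bar g\le\varepsilon^2$ and $y_1=\alpha+O(\alpha^2)$. H\"older's inequality gives $E[K^2g_K]\le\bar g^{3/4}(E[K^82^K])^{1/4}$, which is the second assertion. Next, $E[q^K(K-1)]=(1-1/n)\varepsilon(1+\varepsilon/n)^{n-1}$, so
\[
\mu_r=-\phi_0E[q^K(K-1)]+E[g_K(K-1)]=\frac{n-1}n(y_1-y_0)+O(|\varepsilon|^{3/2}).
\]
The last two assertions follow, since $|y_1-y_0|=\phi_0|\varepsilon|$ and $\varepsilon=O(\alpha)$.

\step{C3} \emph{For every contrast $\theta$ with $|\theta|\le2$, $D_{[n]}(\theta,\theta)=O(\alpha^{6/5})$.}

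\smallskip
By scaling, take $|\theta|\le1$. Let $Q=G(\cdot,\cdot,u^{n-2})$. Fix $r$, put $a_r=e_r-u_r$, and write $\theta=\theta_ra_r+\theta'$. The contrast $\theta'$ vanishes at $r$ and is orthogonal to $a_r$, so $|\theta'|\le1$. We have $Q=\sum_j\pi'_jH_j$, where $\pi'$ is the binomial distribution with parameters $n-2$ and $1/n$. Direct comparison of the binomial probabilities gives
\begin{equation}\label{eq:binom}
\pi'_j\le4(j+1)^2\pi_{j+i}\qquad(i=0,1,2;\ 0\le j\le n-2).
\end{equation}
First, $H_j(a_r,a_r)=\phi_0q^j\varepsilon^2-(g_{j+2}-2g_{j+1}+g_j)$. By (\ref{eq:binom}) and (C2),
\begin{equation}\label{eq:diag}
Q(a_r,a_r)=O(\varepsilon^2)+O(E[K^2g_K])=O(\alpha^{3/2}).
\end{equation}
Second, by (\ref{eq:D}),
\[
H_j(a_r,\theta')=(q_j-1)H_j(u_r,\theta')-D_j(e_r,\theta').
\]
Lemma~\ref{lem:moments} applies to $H_j$ with $\rho=(n-1)/(n-j)\le j+1$. Together with (\ref{eq:gaps}) and Cauchy--Schwarz for $D_j$, it gives
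\[
H_j(u_r,\theta')^2\le(j+1)\phi_jy_j,\qquad D_j(e_r,\theta')^2\le3(j+1)\sqrt{y_j}\,g_{j+2}.
\]
Also $(q_j-1)^2\phi_j\le2\varepsilon^2+4g_{j+1}$, by (\ref{eq:gaps}) and $q-q_j\le2$. Therefore
\[
H_j(a_r,\theta')^2\le8(j+1)\sqrt{y_j}\,(\varepsilon^2+g_{j+1}+g_{j+2}).
\]
Cauchy--Schwarz in $j$ now yields
\[
Q(a_r,\theta')^2\le8\Bigl\{\sum_j\pi'_j(j+1)^3\sqrt{y_j}\Bigr\}
\Bigl\{\sum_j\pi'_j\frac{\varepsilon^2+g_{j+1}+g_{j+2}}{(j+1)^2}\Bigr\}.
\]
By (\ref{eq:binom}), the first sum is at most $4\{\alpha E(K+1)^{10}\}^{1/2}$ and the second is at most $\varepsilon^2+8\bar g$. So (C2) gives $Q(a_r,\theta')=O(\alpha^{1/4}|\mu_r|)$.

Since $\theta=(1-1/n)\sum_r\theta_ra_r$, this bound and (\ref{eq:diag}) give
\[
|Q(\theta,\theta)|\le\sum_r|\theta_r|\,|Q(a_r,\theta)|=O(\alpha^{3/2}+\alpha^{1/4}|\mu|).
\]
By (\ref{eq:mu}) and Lemma~\ref{lem:moments} with $d=|J|=n$, we have $|\mu|\le\alpha\log(15/\alpha)$. The claim follows because $D_{[n]}(\theta,\theta)=\langle\mu,\theta\rangle^2/(1-\alpha)-Q(\theta,\theta)$.

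\step{C4} \emph{Put $\delta=\alpha^{1/25}$. If $\theta$ is a contrast with $|\theta|\le2$ and all $\theta_r\ge-1$, then}
\[
-\langle\mu,\theta\rangle\le\alpha\{1+O(\delta)\}.
\]

We tilt all but a fraction of about $\delta$ of the trials. Let $t=n-\lfloor\delta n\rfloor\ge2$ and $d=n-t+2\ge\delta n$. For $0\le s\le1$, put
\[
f(s)=G\bigl((u+s\theta/n)^t,u^{n-t}\bigr),\qquad \Lambda_s=\prod_{i=1}^{t-2}(1+s\theta_{\xi_i})\ge0 .
\]
Then $f(0)=1-\alpha$ and $f'(0)=-(t/n)\langle\mu,\theta\rangle$. Also $f(1)\le1$, because $u+\theta/n$ is a probability vector. By (\ref{eq:D}),
\[
f''(s)=\frac{t(t-1)}{n^2}E\bigl[\Lambda_s\,G(\theta,\theta,e_{\xi_1},\ldots,e_{\xi_{t-2}},u^{d-2})\bigr]\ge-E[\Lambda_sZ],
\]
where $Z=D_{[d]}(\theta,\theta)$. Lemma~\ref{lem:moments} gives $0\le Z\le12/\delta$. Lemma~\ref{lem:growth} and (C3) give $EZ=O(\alpha^{6/5}/\delta)$.

Each $\theta_{\xi_i}$ has mean zero, variance at most $4/n$, and absolute value at most $2$. Hence $E\Lambda_s^{10}\le\{1+O(1/n)\}^n=O(1)$. By H\"older's inequality,
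\[
E[\Lambda_sZ]\le(E\Lambda_s^{10})^{1/10}(12/\delta)^{1/10}(EZ)^{9/10}=O(\alpha^{27/25}/\delta)=O(\alpha\delta).
\]
Taylor's formula and $f(1)\le1$ give $f'(0)\le\alpha+O(\alpha\delta)$. Since $t/n\ge1-\delta$, the claim follows.

\step{C5} \emph{For some $r$, $y_0=O(\alpha^{26/25})$.}

\smallskip
From $\beta>B_n(\alpha)$, (\ref{eq:B}) and (\ref{eq:fine}),
\begin{equation}\label{eq:large}
|\mu|^2\ge\frac{n-1}n\,\alpha^2\{1-O(\sqrt\alpha)\}.
\end{equation}
Choose $r$ to maximize $\mu_r$, and apply (C4) to $\theta=-\mu/\max(\mu_r,|\mu|/2)$. This gives
\[
|\mu|^2\le\alpha\{1+O(\delta)\}\max(\mu_r,|\mu|/2).
\]
If the maximum were $|\mu|/2$, we would have $|\mu|^2\le\frac14\alpha^2\{1+O(\delta)\}$, contrary to (\ref{eq:large}). So the maximum is $\mu_r$, and (\ref{eq:large}) gives $\frac n{n-1}\mu_r\ge\alpha\{1-O(\delta)\}$. Now use the last assertion of (C2). We keep this $r$ for the rest of the proof.

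\step{C6} $\beta\le y_1+\frac14\alpha y_0+\bar g$.

\smallskip
Let $\mu'=\mu(G^{(r)})$, and let $\theta'$ be a contrast vanishing at $r$ with $|\theta'|\le1$. By (\ref{eq:mu}) and (\ref{eq:D}),
\[
-\langle\mu',\theta'\rangle=H_0(e_r,\theta')=qH_0(u_r,\theta')-D_0(e_r,\theta').
\]
Apply Lemma~\ref{lem:moments} with $\rho=(n-1)/n$, and use $D_0(e_r,e_r)\le g_2\le6\bar g$. We obtain
\[
|\mu'|\le2y_0\log(15/y_0)+(18\sqrt{y_0}\,\bar g)^{1/2}.
\]
Since $\alpha(G^{(r)})=y_1\le1/20$, inequality (\ref{eq:crude}) applies to $G^{(r)}$ and gives
\[
\beta\le y_1+10y_0^2\log^2(15/y_0)+45\sqrt{y_0}\,\bar g .
\]
By (C5), for sufficiently small $\alpha_0$ we have $10y_0\log^2(15/y_0)\le\alpha/4$ and $45\sqrt{y_0}\le1$.

\step{C7} $B_n(\alpha)\ge y_1+\frac14\alpha y_0+\bar g$.

\smallskip
We have $0\le\bar g\le\varepsilon^2\le\alpha$ and $B_n'\ge1$, so $B_n(\alpha)\ge B_n(\alpha-\bar g)+\bar g$. The definition of $\bar g$ shows that $B_n(\alpha-\bar g)=h(\phi_0)$, where
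\[
h(z)=n-(n-1)z^{1/n}-\phi_1z^{1/n-1},\qquad h(1)=y_1 .
\]
By (C1) and (C5), $\phi_0-\phi_1=y_1-y_0\ge\alpha/2$. So for $\phi_0\le z\le1$,
\[
-h'(z)=\frac{n-1}n\,z^{1/n-2}(z-\phi_1)\ge\frac\alpha4 .
\]
Integrating gives $h(\phi_0)\ge y_1+\alpha y_0/4$, as required.

\medskip
By (C6) and (C7), $\beta\le B_n(\alpha)$. This contradiction proves Theorem~\ref{thm:sharp}.
\end{proof}

\section{Applications}

\begin{corollary}\label{cor:apps}
In each of the following settings, $\beta\le\alpha+\frac52\alpha^{3/2}$ if $\alpha\le1/20$, and $\beta\le-\log(1-\alpha)$ if $\alpha\le\alpha_0$.
\begin{enumerate}[label=(\roman*)]
\item Let $I_1,\ldots,I_n$ be intervals of the real line. Let $\beta$ be the probability that, for some $i$, the $i$th order statistic of $n$ independent real observations lies outside $I_i$. Let $\alpha$ be the same probability for an i.i.d.\ sample from their average distribution.
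\item Let $\beta$ be the probability that the frequencies of a simple random sample, drawn without replacement from a finite population, miss a given M-convex set. Let $\alpha$ be the same probability for sampling with replacement.
\item Let $\beta$ be the probability that $n$ independent, finitely supported random vectors over a field are linearly dependent. Let $\alpha$ be the same probability for $n$ i.i.d.\ vectors from their average distribution.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take as categories the endpoints of the $I_i$ and the open intervals they cut out, in their natural order. A bound on an order statistic is a bound on a partial sum of the frequencies. The acceptance region is thus a partial sum rectangle, and (a) applies.

For (ii), let the population have $N$ members and let $\chi$ be the indicator of the set. By (b), $L(p\mid\chi)(p_1+\cdots+p_m)^{N-n}$ is Lorentzian. It equals $L(p\mid\tilde\chi)$, where $\tilde\chi(x)$ is the acceptance probability for a sample without replacement from a population with frequencies $x\in\Omega_{m,N}$. Apply the two theorems to $\tilde\chi$, with one degenerate trial for each member of the population.

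For (iii), take the possible vectors as categories. The indicator vectors of the linearly independent $n$-subsets form an M-convex set, by the exchange property.
\end{proof}

\begin{remark}
Let $F_n$ be the empirical distribution function of $n$ independent observations with average distribution function $\bar F$, and put $a=2e^{-2nt^2}$. Corollary~\ref{cor:apps}(i) and the i.i.d.\ bound $\alpha\le a$ of \citet{Massart} give
\[
P\bigl[\sup_x|F_n(x)-\bar F(x)|>t\bigr]\le
\begin{cases}
a+\frac52a^{3/2}&\text{if }a\le1/20,\\[2pt]
-\log(1-a)&\text{if }a\le\alpha_0 .
\end{cases}
\]
Bretagnolle's inequality gives $ea$. Any confidence bound for the mean of $\bar F$ computed from this band inherits the same guarantee.
\end{remark}

\begin{remark}
Let $P_1,\ldots,P_n$ be independent compound $p$-values under the global null, meaning that $\sum_iP[P_i\le t]\le nt$ for all $t\in[0,1]$. I.i.d.\ draws from their average distribution are ordinary $p$-values. By Corollary~\ref{cor:apps}(i), the Simes test at nominal level $a\le\alpha_0$ therefore rejects with probability at most $-\log(1-a)=a+a^2/2+O(a^3)$.

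The coefficient $1/2$ cannot be lowered. Let $P_1=a/n$ with probability $a$, let each other $P_i=2a/n$ with probability $a/(n-1)$, and otherwise let each variable equal $1$. As $n\to\infty$, the rejection probability tends to
\[
a+(1-a)\{1-(1+a)e^{-a}\}=a+a^2/2+O(a^3).
\]
This closes, as $a\to0$, the gap between the coefficients $2$ and $1/4$ in \citet[Theorem 4 and Proposition 5]{BS}.
\end{remark}

\begin{remark}
The second example of Section 2 shows that $\alpha_0$ cannot exceed $1/2$. We have not determined the largest valid threshold, and we do not know whether Theorem~\ref{thm:sharp} holds with $\alpha_0=0.05$.
\end{remark}

\end{document}
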